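# Oracle Complexity of Identifying the Optimal Active Set in Nonlinear $P_*(\kappa)$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many evaluations of $F$ any algorithm needs in order to identify the optimal active set of a nonlinear complementarity problem in $R^n$. We assume that $F$ is a normalized Lipschitz continuous uniform P-function of modulus $\ell$, that it is a $P_*(\kappa)$-mapping with $0<\kappa\le 1$, and that the solution is nondegenerate with margin $\ell$. Let $E=\log(1/\ell)/\log(n/\kappa)$. We give a deterministic method that uses $(n\log(1/\ell))^{O(1+E)}$ function values. We prove that, once $n$ and $E$ exceed an absolute constant, every randomized method needs $n^{\Omega(\min\{E,\,\log(n/\kappa),\,n^{1/8}\})}$ queries, even if $F$ is smooth and a query returns all its derivatives. Hence, for $\ell\ge 2^{-n}$, polynomially many queries suffice exactly when $1/\ell$ is polynomial in $n/\kappa$. In particular, a power of $1/\ell$, as in the known bounds for noninterior continuation methods, is unavoidable for every fixed $\kappa>0$, although a polylogarithm suffices for $\kappa=0$.

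**AMS subject classifications:** 90C33; 90C60; 65H10

**Key words:** Nonlinear complementarity, Uniform P-function, $P_*(\kappa)$-mapping, Continuation method, Optimal active set, Oracle complexity

## 1. Introduction

Given a map $F:R^n\to R^n$, the nonlinear complementarity problem asks for a vector $x$ such that

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

When the solution $x^*$ is unique, the optimal active set is $\mathcal A^*=\{i\mid x_i^*=0\}$.

Noninterior continuation methods were introduced by Chen and Harker [3]. They do not need monotonicity, and they apply to smooth uniform P-functions [4, 21]. For $F(x)=Mx+q$ with a P-matrix $M$, Burke and Xu [1] bounded their complexity in terms of a quantity $\mathcal L$ derived from the constant of Mathias and Pang [16]. Xiu and Zhang [20] then showed that, under nondegeneracy, $\mathcal A^*$ is identified in a number of iterations that grows like $\mathcal L^{-2}$ times a logarithm. Since $\mathcal L$ can be exponentially small in the size of the data, one would like to know whether this power of $1/\mathcal L$ is caused by the method or by the problem.

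The power can be replaced by a logarithm in two classical situations. The first is a linear problem with bounded handicap $\kappa$. Here interior point methods are polynomial [14], and their dependence on $\kappa$ was recently reduced to $\sqrt{1+\kappa}$ [15]. The second is a monotone nonlinear problem, that is, $\kappa=0$, where cutting plane methods apply [17]. A polynomial smoothing Newton method is now also known for symmetric cone programs [5]. Nonlinear $P_*(\kappa)$-mappings [23] contain both classical situations. For them, the polynomial bounds we know of require an additional condition of scaled Lipschitz type [13].

The lower bounds we know of do not decide what happens for this class. Those for Brouwer fixed points [11] concern much more general maps. Those for convex and monotone problems [18, 22] are polynomial in the dimension. The recent superpolynomial bound for unique sink orientations [9] concerns a combinatorial oracle.

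We determine how the handicap, the modulus $\ell$ (the nonlinear counterpart of $\mathcal L$) and the dimension interact. Under the assumptions of Section 2, and for $0<\kappa\le1$, the governing quantity is

$$E=\frac{\log(1/\ell)}{\log(n/\kappa)}. \tag{1.2}$$

Theorem 5.1 shows that the number of queries needed to find $\mathcal A^*$ is $n^{\Theta(E)}$ whenever $\ell\ge2^{-n}$ and $E$ lies between an absolute constant and $\min\{\log(n/\kappa),n^{1/8}\}$. It has two consequences.

* Polynomial solvability extends from monotone maps to all maps with $\kappa\le\ell^{\,\delta}$, for any fixed $\delta>0$.
* For any fixed $\kappa>0$, however small, no algorithm has a bound of the form $n^a\ell^{-b}$ with $b$ below an absolute positive constant. So the guarantees for the two classical situations have no common generalization. On smooth nonlinear problems, a bound of the type in [1, 20] is optimal up to its exponent.

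The lower bound concerns nonlinear maps given by an oracle. It says nothing about the running time needed for a linear problem with a P-matrix.

Several ingredients come from earlier work. Our algorithms nest the proximal point method [19], and one of them uses the ellipsoid method for contractions [12]. In the hard problems, the chains of random directions and the soft projection follow [2, 18]. The recursive subdivision of a long line is adapted from the discrete construction of Fearnley et al. [7]. Lemma 4.4 is a variant of the robustness of Gaussian frames under erasures [8]. The new steps are the nesting of resolvents in ratio $\kappa$, the smooth nested system of Section 4, and the change of variables that turns this system into a $P_*(\kappa)$-mapping.

Section 2 describes the problem class, and Section 3 gives the algorithms. Section 4 constructs the hard problems, and Section 5 proves the main theorem.

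Throughout, $\|\cdot\|$ is the 2-norm, $s_+=\max\{s,0\}$, $e$ is the vector of ones, and $\log$ has base 2. For two points $x,x'$ we write $\Delta x=x-x'$ and $\Delta F=F(x)-F(x')$, and similarly for other quantities. The letters $C,c$ and the symbol $O(\cdot)$ refer to positive absolute constants.

## 2. The identification problem

Let $n\ge2$, $0<\ell\le1/2$ and $\kappa\ge0$. The following inequalities are required for all $x,x'\in R^n$.

ASSUMPTION (A) $\|F(0)\|_\infty\le1$ and $\|\Delta F\|_\infty\le\|\Delta x\|_\infty$.

ASSUMPTION (B) $F$ is a uniform P-function: $\max_i\Delta x_i\Delta F_i\ge\ell\|\Delta x\|_\infty^2$.

ASSUMPTION (C) $F$ is a $P_*(\kappa)$-mapping: $\Delta x^T\Delta F+4\kappa\sum_i(\Delta x_i\Delta F_i)_+\ge0$.

A complementarity problem with a continuous uniform P-function has exactly one solution [6, Section 3.5]. Our last assumption concerns this solution.

ASSUMPTION (D) $\min_i|x_i^*-F_i(x^*)|\ge\ell$.

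We call $F$ *smooth* if it is $C^\infty$ and $\|F''(x)[d,d]\|_\infty\le\|d\|_\infty^2$ for all $x,d$.

Suppose that $F(x)=Mx+q$ satisfies (A). The best constant in (B) is then the constant $\alpha(M)$ of [16]. It equals the minimum $\mathcal L$ of $\alpha$ over all principal pivotal transforms of $M$, which is the quantity used in [1, 20]. Indeed, a pivot preserves the products $x_i(Mx)_i$, and it replaces $x$ by a vector of no larger $\infty$-norm.

Algorithms know $n,\ell,\kappa$ and use exact real arithmetic. We consider two measures of complexity.

* $Q^+(n,\ell,\kappa)$ is the least number of function values with which a deterministic algorithm finds $\mathcal A^*$ for every $F$ satisfying (A)–(D).
* $Q^-(n,\ell,\kappa)$ is the least number of queries with which a randomized algorithm finds $\mathcal A^*$ with probability at least $2/3$, for every smooth $F$ satisfying (A)–(D). Here a query at $x$ returns $F(x)$ and all derivatives of $F$ at $x$.

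Clearly $Q^-\le Q^+$. We shall bound $Q^+$ from above and $Q^-$ from below.

LEMMA 2.1. *Under Assumptions (A) and (B), every $x$ satisfies*

$$\|x-x^*\|_\infty\le 2\ell^{-1}\|\min\{x,F(x)\}\|_\infty .$$

*In particular, $\|x^*\|_\infty\le2/\ell$. If (D) also holds and $\|x-x^*\|_\infty<\ell/2$, then $\mathcal A^*=\{i\mid x_i<F_i(x)\}$.*

*Proof.* Let $v=\min\{x,F(x)\}$ and $x'=x^*$. The vectors $x-v$ and $F(x)-v$ are nonnegative and complementary, so $(\Delta x_i-v_i)(\Delta F_i-v_i)\le0$. Thus $\Delta x_i\Delta F_i\le2\|v\|_\infty\|\Delta x\|_\infty$, and (B) gives the first claim. Taking $x=0$ gives the second. In the last claim, $x_i-F_i(x)$ differs from $x_i^*-F_i(x^*)$ by less than $\ell$, so the two have the same sign. □

It therefore suffices to come within $\ell/2$ of $x^*$ and to make one more evaluation.

## 3. Three continuation algorithms

We first record that the type of bound proved in [1, 20] holds for smooth nonlinear maps. The argument is the standard one. Let

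$$p(u,\mu)=\tfrac12\big(u+\sqrt{u^2+4\mu^2}\big),\qquad \Phi_i(x,\mu)=x_i-p(x_i-F_i(x),\mu).$$

**Algorithm 1.** Start with $x=0$ and $\mu=1$. While $\mu>\ell^2/13$, solve $\nabla_x\Phi(x,\mu)d=-\Phi(x,\mu)$, and set $x:=x+\ell^2d/4$ and $\mu:=(1-\ell^2/12)\mu$.

THEOREM 3.1. *For every $\kappa\ge 0$, $\;Q^-(n,\ell,\kappa)\le12\ell^{-2}\ln(13/\ell^2)+2$.*

*Proof.* We have $0<p_u<1$, $0<p_\mu\le1$, $0<p_{uu}\le1/(4\mu)$ and $\Phi(x,0)=\min\{x,F(x)\}$. We show that the inequality $\|\Phi(x,\mu)\|_\infty\le2\mu$, which holds initially, is preserved.

For any $d\neq0$, (B) gives an index $i$ with $d_i(F'(x)d)_i\ge\ell\|d\|_\infty^2$. By (A), both factors have modulus at least $\ell\|d\|_\infty$. They have the same sign, and $(\nabla_x\Phi\,d)_i$ is a convex combination of them. Hence the Newton equation is solvable and $\|d\|_\infty\le2\mu/\ell$.

The second derivative of $\Phi_i$ along $d$ has modulus at most $(1/\mu+1)\|d\|_\infty^2\le8\mu/\ell^2$. With $s=\ell^2/4$ we obtain

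$$\|\Phi(x+sd,(1-s/3)\mu)\|_\infty\le2\mu(1-s)+4s^2\mu/\ell^2+s\mu/3=2(1-s/3)\mu .$$

At termination $\|\Phi(x,0)\|_\infty\le3\mu$, so Lemma 2.1 gives $\|x-x^*\|_\infty\le6\ell/13$. □

The other two algorithms use no derivatives. They continue in a regularization parameter. For $\lambda>0$ and $w\in R^n$, let $J_\lambda(w)$ be the solution of the complementarity problem with the map $x\mapsto F(x)+\lambda(x-w)$. Put

$$\Lambda=\frac{1+2\kappa}{\sqrt{1+4\kappa}},\qquad \lambda_0=8\sqrt n,\qquad \bar\lambda=\ell^3/16 .$$

Since $\Lambda^2=1+4\kappa^2/(1+4\kappa)$, we have $\Lambda\le\min\{\sqrt{1+\kappa},\,1+2\kappa^2\}$. The same constant occurs, for matrices, in [15, Theorem 1.1].

LEMMA 3.1. *Suppose that Assumptions (A)–(C) hold.*

(i) *$J_\lambda$ is Lipschitz continuous with constant $\Lambda$ in the 2-norm.*

(ii) *For $0<\varrho<1$, we have $x=J_{\varrho\lambda}(w)$ if and only if $x=J_\lambda(\varrho w+(1-\varrho)x)$.*

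(iii) *$J_\lambda(x^*)=x^*$, and $\|J_\lambda(0)-x^*\|_\infty\le\ell/8$ for $\lambda\le\bar\lambda$.*

(iv) *$J_{\lambda_0}(w)$ is the fixed point of $x\mapsto(w-F(x)/\lambda_0)_+$. This map is a contraction with factor $1/8$ in the 2-norm.*

*Proof.* The equation $x=J_\lambda(w)$ says that $x$ and $F(x)-y$ are nonnegative and complementary, where $y=\lambda(w-x)$. This gives (ii), the first part of (iii) and, together with (A), part (iv).

For two such pairs $(x,y)$ and $(x',y')$ we have $\Delta x_i\Delta y_i\ge\Delta x_i\Delta F_i$. Thus (B) and (C) remain true with $\Delta y$ in place of $\Delta F$. Using $2s_+=s+|s|$ in (C), we get

$$\Delta x^T\Delta y\ge-\epsilon\|\Delta x\|\|\Delta y\|,\qquad \epsilon=\frac{2\kappa}{1+2\kappa}.$$

Therefore $\|\Delta w\|^2=\|\Delta x+\Delta y/\lambda\|^2\ge(1-\epsilon^2)\|\Delta x\|^2$, which is (i).

Finally, take $x=J_\lambda(0)$ and $(x',y')=(x^*,0)$. Then

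$$\ell\|\Delta x\|_\infty^2\le\max_i(-\lambda x_i\Delta x_i)\le\lambda\|\Delta x\|_\infty\|x^*\|_\infty .$$

Since $\|x^*\|_\infty\le2/\ell$, this completes (iii). □

**Algorithm 2.** Let $\varrho=1-1/(2\Lambda)$, $\lambda_j=\varrho^j\lambda_0$ and $k=\lceil2\Lambda\ln(\lambda_0/\bar\lambda)\rceil$. Define procedures $S_0,\dots,S_k$ as follows.

* $S_0(w,x)$ returns $(w-F(x)/\lambda_0)_+$.
* $S_j(w,x)$ performs the update $x:=S_{j-1}(\varrho w+(1-\varrho)x,\,x)$ six times and returns $x$.

Starting from $x=0$, repeat $x:=S_k(0,x)$ a total of $\lceil\log(24\sqrt n/\ell^2)\rceil$ times.

THEOREM 3.2. *For every $\kappa\ge0$, $\;Q^+(n,\ell,\kappa)\le(n/\ell)^{C\sqrt{1+\kappa}}$.*

*Proof.* We claim that $\|S_j(w,x)-J_{\lambda_j}(w)\|\le\frac18\|x-J_{\lambda_j}(w)\|$. For $j=0$ this is Lemma 3.1(iv).

For $j\ge1$, let $x^\circ=J_{\lambda_j}(w)$ and $\bar x=J_{\lambda_{j-1}}(\varrho w+(1-\varrho)x)$. Parts (i) and (ii) of the lemma give $\|\bar x-x^\circ\|\le\frac12\|x-x^\circ\|$. By induction, one update produces a point within $\frac18\|x-\bar x\|\le\frac3{16}\|x-x^\circ\|$ of $\bar x$. It thus multiplies the distance to $x^\circ$ by at most $11/16$. As $(11/16)^6<1/8$, the claim follows.

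We have $\lambda_k\le\bar\lambda$ and $\|J_{\lambda_k}(0)\|\le3\sqrt n/\ell$. Hence the final point is within $\ell/8$ of $J_{\lambda_k}(0)$, and within $\ell/4$ of $x^*$ in the $\infty$-norm. Each call of $S_k$ uses $6^k$ function values, and $k=O(\sqrt{1+\kappa}\,\log(n/\ell))$. □

For small $\kappa$, the parameter $\lambda$ can be multiplied by $\kappa$ at each level. The resulting contractions are very weak, so we treat them by the following inexact form of the method in [12].

LEMMA 3.2. *Let $f$ be a contraction of $R^n$ with factor $1-\delta$ in the 2-norm. Suppose that its fixed point satisfies $\|v^*\|\le R-\varepsilon$, and that $f$ can be evaluated with error at most $\varepsilon$ on the ball $\|v\|\le R$. Then $O(n^2\log(2R/\varepsilon))$ evaluations yield a point $v$ of this ball with $\|v-v^*\|\le10\varepsilon/\delta^2$.*

*Proof.* Run the central cut ellipsoid method, starting from the ball. If the current center $v$ is outside the ball, cut with a hyperplane that separates it from the ball. Otherwise compute an approximation $\tilde h$ of $h=v-f(v)$. With $\rho=\|v-v^*\|$, we have

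$$h^T(v-v^*)\ge\delta\rho^2,\qquad \delta\rho\le\|h\|\le2\rho .$$

If $\|\tilde h\|\le9\varepsilon/\delta$, then $\rho\le10\varepsilon/\delta^2$, and we stop. If not, then $\rho>4\varepsilon/\delta$, and every $v'$ within $\varepsilon$ of $v^*$ satisfies

$$\tilde h^T(v-v')\ge\delta\rho^2-\varepsilon\rho-(2\rho+\varepsilon)\varepsilon>0 .$$

We then cut with $\tilde h$. All ellipsoids contain the ball of radius $\varepsilon$ about $v^*$. Each cut multiplies the volume by at most $\exp(-1/(2n+2))$, see [10]. This bounds the number of cuts. □

**Algorithm 3** (for $\kappa\le1/4$). Let $k=\lceil\log(\lambda_0/\bar\lambda)/\log(1/\kappa)\rceil$, with $k=1$ if $\kappa=0$. Put $\varrho=(\bar\lambda/\lambda_0)^{1/k}$ and $\lambda_j=\varrho^j\lambda_0$, and define

$$R_k=2\sqrt n/\ell,\quad R_{j-1}=6R_j,\qquad \varepsilon_k=\ell/8,\quad\varepsilon_{j-1}=\varrho^2\varepsilon_j/100 .$$

Level $j$ computes $J_{\lambda_j}(w)$ with error at most $\varepsilon_j$, for any $\|w\|\le R_j$.

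* Level 0 iterates the contraction of Lemma 3.1(iv), starting from $0$.
* Level $j\ge1$ applies Lemma 3.2 to $f(v)=\varrho w+(1-\varrho)J_{\lambda_{j-1}}(v)$, with $R=R_{j-1}$ and $\varepsilon=\varepsilon_{j-1}$. It evaluates $f$ by calling level $j-1$. It returns the computed value of $J_{\lambda_{j-1}}$ at the final point.

The algorithm calls level $k$ with $w=0$.

THEOREM 3.3. *If $0\le\kappa\le1/4$, and $k$ is as in Algorithm 3, then $Q^+(n,\ell,\kappa)\le(Cn^2\log(n/\ell))^{k+1}$.*

*Proof.* Since $\varrho\ge\kappa$, we have $\Lambda\le1+2\kappa^2\le1+\varrho/2$. So $f$ is a contraction with factor $1-\varrho/2$. By Lemma 3.1(ii), its fixed point satisfies $J_{\lambda_{j-1}}(v^*)=J_{\lambda_j}(w)$.

As $f(x^*)-x^*=\varrho(w-x^*)$ and $\|x^*\|\le R_j$, we get $\|v^*-x^*\|\le2\|w-x^*\|\le4R_j$. Thus $\|v^*\|\le5R_j$, and Lemma 3.2 applies. The error of the returned value is at most

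$$\varepsilon_{j-1}+40\Lambda\varepsilon_{j-1}/\varrho^2\le\varepsilon_j .$$

Since $k=O(\log(n/\ell))$ and $\varrho^k=\bar\lambda/\lambda_0$, all the ratios $R_j/\varepsilon_j$ are at most $(n/\ell)^{C}$. So level 0 uses $O(\log(n/\ell))$ function values, and every other level makes $O(n^2\log(n/\ell))$ calls. By Lemma 3.1(iii), the output is within $\ell/4$ of $x^*$ in the $\infty$-norm. □

## 4. A family of hard problems

In this section $m\ge2$ and $1\le k\le m$ are integers, and $0<\kappa\le1$. Put

$$\gamma=\frac1{10m},\qquad D=2\cdot10^4m^5,\qquad W_j=(m+1)^{j-1},\qquad T=(m+1)^k-1 .$$

A problem is determined by unit vectors $u_1,\dots,u_T\in R^D$, called *keys*, and by a sign $\xi$.

We first build a system of equations with $k$ levels. Each level has $m$ registers, which must be filled with keys one after another. A level discloses its next key only when all lower levels are solved. Storing that key then gives the lower levels a new task. In this way the keys can only be learned in the order $u_1,u_2,\dots,u_T$.

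Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1/3]$, $\psi=1$ on $[2/3,\infty)$ and $\psi'\le4$. Define

$$\mathrm{on}(s)=\psi(s/\gamma-2),\qquad \mathrm{off}(s)=\psi(2-s/\gamma),\qquad \sigma(s)=\int_{-\infty}^s\psi(v/\gamma-3)\,\psi(2-v)\,dv .$$

Then $0\le\sigma\le2$ and $0\le\sigma'\le1$. Also $\sigma(s)=0$ for $s\le3\gamma$, and $\sigma(s)\ge\min\{s,1\}-4\gamma$ for all $s$. For $v\in R^D$ let $\bar v=v/\sqrt{1+\gamma\|v\|^2}$. This map is nonexpansive, and $\|\bar v\|^2\le1/\gamma$.

The variables are $t=(t_1,\dots,t_k)$, where $t_j=(t_{j1},\dots,t_{jm})$ and $t_{ji}\in R^D$. Start with $\tau_k=0$ and $\phi_k=1$. For $j=k,\dots,1$, in this order, define

$$u_{ji}=u_{\tau_j+iW_j},\qquad s_{ji}=u_{ji}^T\bar t_{ji}\qquad(1\le i\le m),$$

$$\pi_j=\max\big(\{0\}\cup\{i\mid s_{ji}>2\gamma\}\big),\qquad \tau_{j-1}=\tau_j+\pi_jW_j ,$$

$$\phi_{j-1}=\psi(2\phi_j)\sum_{a=0}^m\mathrm{on}(s_{ja})\prod_{i>a}\mathrm{off}(s_{ji}), \tag{4.1}$$

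$$h_j=\psi(2\phi_j-1)\,(a_{j1}u_{j1},\dots,a_{jm}u_{jm}),\qquad a_{j1}=1,\quad a_{j,i+1}=\sigma(s_{ji}).$$

In (4.1), $\mathrm{on}(s_{j0})$ stands for 1. Only the term $a=\pi_j$ can be nonzero, so $0\le\phi_j\le1$. All key indices lie between 1 and $T$. The vector $h_j$ depends only on $t_j,\dots,t_k$, and $\|h_j\|\le2\sqrt m$.

Next define, for increasing $j$,

$$\chi_j=\psi\Big(k+2-j-\frac{k+1}{\gamma^2}\sum_{l<j}\|r_l\|^2\Big),\qquad r_j=t_j-\chi_jh_j . \tag{4.2}$$

The first formula is used for $1\le j\le k+1$, and the second for $1\le j\le k$. It follows from (4.2) that

$$\chi_j>0\quad\Longrightarrow\quad \chi_l=1\ \text{ and }\ \|r_l\|\le\gamma\ \text{ for all } l<j. \tag{4.3}$$

LEMMA 4.1. *The functions $h_j,r_j,\chi_j$ are $C^\infty$. There are numbers $1\le P\le Cm^4$ and $1\le\Gamma\le m^{Ck}$, independent of the keys, with the following properties.*

(i) *$\|\partial h_j/\partial t_l\|\le P^{l-j}$ for $l>j$.*

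(ii) *As a function of $(r_1,\dots,r_{j-1})$, $\chi_j$ has Lipschitz constant at most $P/(2\sqrt m)$.*

(iii) *For $0\le\chi\le1$, the matrix $B=I-\chi\,\partial h_j/\partial t_j$ satisfies*

$$\|B\|\le2,\qquad d^TBd\ge\|d\|^2/(2m^2)\quad\text{for all } d. \tag{4.4}$$

(iv) *The first and second derivatives of $r$ and $\chi_{k+1}$ with respect to $t$ have norm at most $\Gamma$.*

*Proof.* We show that near any point $t$ the integers $\pi_j$ may be frozen without changing the $h_j$. This is clear if they are all locally constant. Otherwise let $l$ be the highest level at which $\pi_l$ is not locally constant. Then $\tau_l$ is locally constant, and $s_{li}=2\gamma$ for some $i>\pi_l$.

Near $t$, the terms of (4.1) with $a\le\pi_l$ contain the factor $\mathrm{off}(s_{li})=0$. The terms with $a>\pi_l$ contain the factor $\mathrm{on}(s_{la})=0$. So $\phi_j=0$ and $h_j=0$ near $t$ for all $j<l$, whichever keys these levels use. This proves smoothness, and it allows us to estimate derivatives with the $\pi_j$ frozen.

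The sum in (4.1) has a gradient of norm $O(m^3)$ with respect to $t_j$. Moreover $|\partial\phi_{j-1}/\partial\phi_j|\le8$. The chain rule gives (i).

The gradient in (ii) vanishes unless $\sum_{l<j}\|r_l\|^2\le\gamma^2$. Its norm is therefore at most $8(k+1)/\gamma=O(m^2)$.

In (iii), $I-B$ is block subdiagonal, with blocks of norm at most 1. So $\|B\|\le2$. If $\delta_1,\dots,\delta_m$ are the norms of the blocks of $d$, then

$$d^TBd\ge\sum_i\delta_i^2-\sum_{i<m}\delta_i\delta_{i+1}\ge\frac12\Big(\delta_1^2+\sum_{i<m}(\delta_{i+1}-\delta_i)^2\Big)\ge\frac{\max_i\delta_i^2}{2m}\ge\frac{\|d\|^2}{2m^2}.$$

Finally, $r$ and $\chi_{k+1}$ are compositions of $O(k)$ maps. On the ranges that occur, each of these maps has first and second derivatives bounded by $m^C$. This gives (iv). □

We measure the progress of a point $t$ by

$$\nu(t)=\max\big(\{0\}\cup\{\tau\mid u_\tau^T\bar t_{ji}\ge\gamma\ \text{for some } j,i\}\big).$$

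LEMMA 4.2. *Let $1\le q\le T$ and $\nu(t)<q$. Then $\chi_{k+1}=0$ near $t$. Replacing the keys $u_\tau$, $\tau>q$, by zero does not change $r$ near $t$.*

*Proof.* The set $\{\nu<q\}$ is open, so it suffices to argue at $t$ itself. Note that $\tau_0\le\nu(t)$, because $\tau_0$ is either zero or the index of a key $u_{ji}$ with $s_{ji}>2\gamma$. We first show that, for $1\le j\le k+1$,

$$\phi_{j-1}=1\ \text{ and }\ \chi_j>0\quad\Longrightarrow\quad\tau_0=\tau_{j-1}+W_j-1. \tag{4.5}$$

Suppose that $\chi_j>0$, $l<j$ and $\phi_l=1$. By (4.3), $\|t_{li}-a_{li}u_{li}\|\le\gamma$ for all $i$. Hence

$$s_{li}\ge\frac{a_{li}}{\sqrt{1+\gamma a_{li}^2}}-\gamma\ge\min\{a_{li},1\}-2\gamma .$$

Together with $a_{l1}=1$ and $a_{l,i+1}\ge\min\{s_{li},1\}-4\gamma$, this yields $s_{lm}\ge1-6m\gamma\ge3\gamma$. So $\pi_l=m$ and $\phi_{l-1}=1$. By descending induction, $\pi_l=m$ for all $l<j$. Since $m\sum_{l<j}W_l=W_j-1$, we obtain (4.5).

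For $j=k+1$, (4.5) shows that $\chi_{k+1}>0$ forces $\nu(t)\ge T$. This is the first assertion.

A number $s_{ji}$ that involves a replaced key is below $\gamma$ both before and after the replacement. The functions on, off and $\sigma$ are constant on $(-\infty,\gamma)$. So all $\pi_j,\tau_j,\phi_j,a_{ji}$ are unchanged. By induction on $j$ in (4.2), it remains to prove that

$$\chi_j\,\psi(2\phi_j-1)\,a_{ji}\ne0\quad\Longrightarrow\quad\tau_j+iW_j\le\nu(t)+1 .$$

This is clear if $s_{ji'}\ge\gamma$ for some $i'\ge i$. Assume the contrary. The hypothesis gives $\phi_j>2/3$, and either $i=1$ or $s_{j,i-1}>3\gamma$. Thus $\pi_j=i-1$ and $\phi_{j-1}=1$. Now (4.5) gives $\tau_j+iW_j=\tau_0+1\le\nu(t)+1$. □

We next give the levels very different scales, and we insert a linear block between consecutive levels. Let $A\ge2P$ be a number to be fixed below. Let $z=(z_2,z_3,\dots,z_{2k})$ consist of $2k-1$ blocks of dimension $mD$, so that $z\in R^N$ with $N=(2k-1)mD$. Put $t_j=A^{-j}z_{2j}$ and

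$$G_{2j}(z)=A^{-j}r_j(t),\qquad G_b(z)=A^{-b}z_b\quad(b\text{ odd}).$$

Every secant of $G$ is close to a secant of a block diagonal positive definite map.

LEMMA 4.3. *Let $\epsilon=4m^2P/A$. For any $z,z'$ there are vectors $\zeta,\eta$ and matrices $B_b$ satisfying (4.4) such that*

$$\|\zeta-\Delta z\|\le\epsilon\|\Delta z\|,\qquad\|\eta-\Delta G\|\le\epsilon\|\Delta G\|,\qquad\eta_b=A^{-b}B_b\zeta_b\ \text{ for all } b .$$

*Proof.* For odd $b$ take $\zeta_b=\Delta z_b$, $\eta_b=\Delta G_b$ and $B_b=I$. For $b=2j$, let $\chi_j'$ be the value of $\chi_j$ at $t'$, and put

$$v_j=(\chi_j-\chi_j')h_j(t),\qquad w_j=\chi_j'\,[h_j(t_j,t_{>j})-h_j(t_j,t'_{>j})].$$

Then $\Delta r_j=B_{2j}\Delta t_j-v_j-w_j$, where $B_{2j}$ is the average of $I-\chi_j'\,\partial h_j/\partial t_j$ over the segment from $(t_j',t'_{>j})$ to $(t_j,t'_{>j})$. This matrix satisfies (4.4). Define

$$\zeta_{2j}=A^j(\Delta t_j-B_{2j}^{-1}w_j),\qquad\eta_{2j}=A^{-j}(\Delta r_j+v_j).$$

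Then $\eta_{2j}=A^{-2j}B_{2j}\zeta_{2j}$, and Lemma 4.1 gives

$$\|\zeta_{2j}-\Delta z_{2j}\|\le2m^2\sum_{l>j}(P/A)^{l-j}\|\Delta z_{2l}\|,\qquad\|\eta_{2j}-\Delta G_{2j}\|\le P\sum_{l<j}A^{l-j}\|\Delta G_{2l}\| .$$

The right-hand sides are convolutions whose kernels have sum at most $\epsilon$. Young's inequality completes the proof. □

This does not yet make $G$ a P-function. The vector $\zeta$ may be concentrated in high blocks and $\eta$ in low blocks, and then all products $\zeta_i\eta_i$ are smaller than the errors. A generic change of variables removes this difficulty. Put

$$g=mD/2,\qquad\theta=2^{-16k}/(8N^3),\qquad\delta=\theta/(4\sqrt N).$$

LEMMA 4.4. *There is an $N\times N$ matrix $V$ with $\|V\|\le1$ and $\|V^{-1}\|\le1/\theta$ that has the following property. If $S$ is a submatrix of $V$ or $V^T$ with at least $g$ more rows than columns, then $\|Sv\|\ge\theta\|v\|$ for all $v$.*

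*Proof.* For any matrix $S$ with at most $N$ columns, $\|Sv\|\ge N^{-1/2}\rho(S)\|v\|$, where $\rho(S)$ is the least distance from a column to the span of the other columns.

Let $X$ have independent standard normal entries. In a submatrix of $X$ or $X^T$ of the stated shape, each such distance is the norm of a standard normal vector of dimension greater than $g$. It is at most $2^{-16k}$ with probability at most $2^{-16kg}\le16^{-N}$. There are at most $2N4^N$ distances. So with probability at least $3/4$ they all exceed $2^{-16k}$.

In the same way, $\rho(X)>1/(4N)$ with probability at least $3/4$. By Markov's inequality, the Frobenius norm of $X$ is at most $2N$ with probability at least $3/4$. Choose $X$ satisfying all three conditions, and take $V=X/(2N)$. □

LEMMA 4.5. *Let $\eta_b=A^{-b}B_b\zeta_b$ for all $b$, where the $B_b$ satisfy (4.4). Put $x=V^{-T}\zeta$, $y=V\eta$ and $\omega=\delta^2/(16m^6\sqrt A)$. Then*

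$$x^Ty\ge0,\qquad\sum_i(x_iy_i)_+\ge\frac\omega2\|\zeta\|\|\eta\| .$$

*Proof.* We may assume that $\zeta\ne0$. By (4.4),

$$\zeta_b^T\eta_b\ge\|\zeta_b\|\|\eta_b\|/(4m^2), \tag{4.6}$$

so $x^Ty=\zeta^T\eta\ge0$. The ratio $\|\eta\|/\|\zeta\|$ lies in $[A^{-2k}/(2m^2),\,2A^{-2}]$. It is therefore within a factor $2m^2\sqrt A$ of $A^{-b_0}$ for some block $b_0$.

Now rescale $\zeta$ and $\eta$ separately to unit length. Inequality (4.6) is unaffected, and each of $\|\zeta_{b_0}\|$, $\|\eta_{b_0}\|$ is at most $4m^4\sqrt A$ times the other. It suffices to prove that $\sum_i|x_iy_i|\ge\omega$.

This is clear if $\zeta^T\eta\ge\omega$, so assume that $\zeta^T\eta<\omega$. By (4.6),

$$\|\zeta_b\|\|\eta_b\|\le\frac{\delta^2}{4m^4\sqrt A}\quad\text{for all } b .$$

Thus in every block at least one of the two norms is at most $\delta$, and in block $b_0$ both are. Let $I$ be the union of the blocks with $\|\eta_b\|>\delta$, and $I'$ the union of those with $\|\zeta_b\|>\delta$. These sets are disjoint and avoid block $b_0$, so

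$$|I|+|I'|\le N-2g. \tag{4.7}$$

Let $H=\{i\mid|y_i|>\delta\}$ and $H'=\{i\mid|x_i|>\delta\}$, and denote complements by a superscript $c$. Each of $\eta_{I^c}$, $\zeta_{I'^c}$, $y_{H^c}$, $x_{H'^c}$ has norm at most $\delta\sqrt N=\theta/4$. Since $\|\eta\|=1$ and $\|x\|\ge1$, we get $\|\eta_I\|\ge3/4$ and $\|x_{H'}\|\ge3/4$. On the other hand, the equations $y=V\eta$ and $\zeta=V^Tx$ give

$$\|V_{H^cI}\,\eta_I\|\le\theta/2,\qquad\|(V^T)_{I'^cH'}\,x_{H'}\|\le\theta/2 .$$

By Lemma 4.4, this is possible only if $N-|H|<|I|+g$ and $N-|I'|<|H'|+g$. Adding these inequalities and using (4.7), we obtain $|H|+|H'|>N$. Hence some index lies in both sets, and for it $|x_iy_i|>\delta^2\ge\omega$. □

We now fix

$$A=\Big(\frac{3072\,m^8P}{\kappa\theta\delta^2}\Big)^2 .$$

Then $A\le(2^km/\kappa)^C$ and $3\epsilon/\theta=\kappa\omega/16$. In particular $\epsilon\le1/2$. Put

$$R=1+\frac{2mA^k}{\theta},\qquad\ell_0=\frac{\omega\theta^2A^{-2k}}{128m^2N},\qquad\beta=\frac{\kappa\ell_0}\Gamma .$$

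For $(x_0,x)\in R\times R^N$, let $z=V^T(x-Re)$, and define

$$\hat F_0(x_0,x)=x_0-\beta\xi\chi_{k+1},\qquad\hat F(x)=VG(z). \tag{4.8}$$

THEOREM 4.1. *There are an absolute constant $C_0\ge1$ and a number $K$, independent of the keys and of $\xi$, with the following property. The map $F=K^{-1}(\hat F_0,\hat F)$ is smooth and satisfies Assumptions (A)–(D) for every*

$$\ell\le\big(\kappa/(2^km)\big)^{C_0k}. \tag{4.9}$$

*The index $0$ belongs to its optimal active set if and only if $\xi=-1$.*

*Proof.* Take two points $x,x'\in R^N$, and let $\zeta,\eta$ be given by Lemma 4.3. Write $\tilde x=V^{-T}\zeta$, $\tilde y=V\eta$ and $\Pi=\|\Delta z\|\|\Delta G\|$. By the Cauchy–Schwarz inequality,

$$\sum_i|\Delta x_i\Delta\hat F_i-\tilde x_i\tilde y_i|\le\|\Delta x\|\|\Delta\hat F-\tilde y\|+\|\Delta x-\tilde x\|\|\tilde y\|\le\frac{3\epsilon}\theta\Pi=\frac{\kappa\omega}{16}\Pi .$$

Since $\|\zeta\|\|\eta\|\ge\Pi/4$, Lemma 4.5 gives

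$$\Sigma:=\sum_i(\Delta x_i\Delta\hat F_i)_+\ge\frac{\omega}{16}\Pi,\qquad\Delta x^T\Delta\hat F\ge-\frac{\kappa\omega}{16}\Pi\ge-\kappa\Sigma. \tag{4.10}$$

Moreover,

$$\|\Delta G\|\ge\|\eta\|/2\ge A^{-2k}\|\Delta z\|/(8m^2),\qquad \|\Delta z\|\ge\theta\|\Delta x\| .$$

Therefore

$$\max_i\Delta x_i\Delta\hat F_i\ge\Sigma/N\ge\ell_0\|\Delta x\|^2. \tag{4.11}$$

For the additional coordinate we have $\beta|\Delta\chi_{k+1}|\le\kappa\ell_0\|\Delta x\|$, and hence

$$\Delta x_0\Delta\hat F_0\ge\tfrac12\Delta x_0^2-\tfrac12\kappa\ell_0\|\Delta x\|^2. \tag{4.12}$$

By (4.10)–(4.12), the sum of all $N+1$ products is at least $-\frac32\kappa\Sigma$. This proves (C) for the map (4.8). Assumption (B) holds for it with modulus $\ell_0$: use (4.11) if $|\Delta x_0|\le\|\Delta x\|$, and (4.12) otherwise.

The map $t\mapsto(\chi_jh_j)_j$ is continuous and bounded, so by Brouwer's theorem $r$ has a zero $t^*$. It satisfies $\|t_j^*\|\le2\sqrt m$. The corresponding zero $z^*$ of $G$ has norm at most $2mA^k$. Hence $\hat x=Re+V^{-T}z^*$ satisfies $\hat x\ge e$ and $\hat F(\hat x)=0$. At this point $\chi_{k+1}=1$.

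The solution of the complementarity problem is thus $((\beta\xi)_+,\hat x)$. It satisfies (D) with margin $\beta$, and its first coordinate vanishes exactly when $\xi=-1$.

By Lemma 4.1(iv) and the bound $\|\hat x\|_\infty\le2R$, there is a number $1\le K\le(2^km/\kappa)^{Ck}$ that bounds the value of (4.8) at the origin and its first two derivatives in the $\infty$-norm. After division by $K$, the map is smooth and satisfies (A). Assumption (C) and the solution are unchanged, and (B) and (D) hold with constant $\beta/K$. Since $K/\beta\le(2^km/\kappa)^{Ck}$, the theorem follows. □

## 5. Complexity of finding the optimal active set

LEMMA 5.1. *Let $m\ge2$, $1\le k\le m$ and $0<\kappa\le1$. If $n\ge4\cdot10^4m^7$ and $\ell$ satisfies (4.9), then $Q^-(n,\ell,\kappa)\ge(m+1)^k$.*

*Proof.* We have $N+1\le n$. Extend the map of Theorem 4.1 to $R^n$ by components $F_i(x)=x_i+1$. This preserves smoothness and (A)–(D). Choose the keys independently and uniformly from $\{\pm D^{-1/2}\}^D$, and choose $\xi=\pm1$ uniformly and independently of them. By averaging, it suffices to show that a deterministic algorithm with at most $T$ queries succeeds with probability less than $2/3$.

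Consider a simulated run in which the $q$th query is answered from the map obtained by replacing $\xi$ and all keys $u_\tau$, $\tau>q$, by zero. The $q$th query point of this run depends only on $u_1,\dots,u_{q-1}$. Let $t^q$ be its vector of registers. For $\tau\ge q$, Hoeffding's inequality gives

$$\Pr\big[u_\tau^T\,\bar t^{\,q}_{ji}\ge\gamma\big]\le\exp(-D\gamma^3/2)=\exp(-10m^2).$$

There are at most $T^2km\le\exp(3m^2)$ choices of $(q,\tau,j,i)$. So with probability greater than $5/6$, we have $\nu(t^q)<q$ for all $q$.

In that event, Lemma 4.2 shows that the true map and the simulated map agree near each query point. The true run then coincides with the simulated run, whose output is independent of $\xi$. By Theorem 4.1, a correct output determines $\xi$. The probability of success is therefore less than $1/2+1/6$. □

THEOREM 5.1. *(Complexity of Finding the Optimal Active Set) There are absolute constants $C,c>0$ with the following property. Let $n\ge2$, $0<\ell\le1/2$ and $0<\kappa\le1$, and let $E$ be given by (1.2). Then*

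$$Q^-(n,\ell,\kappa)\le Q^+(n,\ell,\kappa)\le\big(n\log(1/\ell)\big)^{C(1+E)}. \tag{5.1}$$

*If $n\ge C$ and $E\ge C$, then also*

$$Q^-(n,\ell,\kappa)\ge n^{\,c\,\min\{E,\ \log(n/\kappa),\ n^{1/8}\}}. \tag{5.2}$$

*Proof.* Suppose first that $\kappa\le\min\{1/n,1/4\}$. Then $\log(n/\kappa)\le2\log(1/\kappa)$, so the number of levels in Algorithm 3 is $O(1+E)$. Theorem 3.3 gives (5.1). For the remaining values of $\kappa$ we have $1/\kappa\le n^2$, so $1/\ell\le n^{3E}$. Now (5.1) follows from Theorem 3.2.

To prove (5.2), let $E'$ denote the minimum in its exponent, and put

$$m=\big\lfloor(n/(4\cdot10^4))^{1/7}\big\rfloor,\qquad k=\lfloor E'/(2C_0)\rfloor .$$

If $C$ is large enough, then $m\ge n^{1/8}\ge2$ and $E'\ge2C_0$. Hence $1\le k\le m$ and $k\ge E'/(4C_0)$. Since $2^k\le n/\kappa$, we obtain

$$(2^km/\kappa)^{C_0k}\le(n/\kappa)^{2C_0k}\le(n/\kappa)^E=1/\ell .$$

Thus Lemma 5.1 applies, and $Q^-\ge m^k\ge n^{E'/(32C_0)}$. □

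COROLLARY 5.1. *Let $2^{-n}\le\ell_n\le1/2$ and $0<\kappa_n\le1$. Each of $Q^-(n,\ell_n,\kappa_n)$ and $Q^+(n,\ell_n,\kappa_n)$ is bounded by a polynomial in $n$ if and only if $1/\ell_n$ is bounded by a polynomial in $n/\kappa_n$.*

*Proof.* The last condition says that $E$ stays bounded. If it does, use (5.1). If it does not, the exponent in (5.2) tends to infinity along a subsequence. □

COROLLARY 5.2. *There are absolute constants $C,c>0$ such that, for every $\kappa>0$, every $n\ge\max\{C,1/\kappa\}$ and every $\ell$ with $n^{-\log n}\le\ell\le n^{-C}$,*

$$\ell^{-c}\le Q^-(n,\ell,\kappa)\le12\ell^{-2}\ln(13/\ell^2)+2 .$$

*Consequently, for fixed $\kappa>0$, no bound $Q^-=O(n^a\ell^{-b})$ holds with $b<c$, whatever the value of $a$.*

*Proof.* The upper bound is Theorem 3.1. The problem class grows with $\kappa$, so for the lower bound we may assume that $\kappa\le1$. Then $\log n\le\log(n/\kappa)\le2\log n$, and hence

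$$\frac{\log(1/\ell)}{2\log n}\le E\le\log n .$$

For large $n$, the minimum in (5.2) is therefore $E$, and $n^E\ge\ell^{-1/2}$. For the last claim take $\ell=n^{-\log n}$, so that $n=\ell^{-o(1)}$. □

The contrast with the monotone case is sharp. For $\kappa=0$, Theorem 3.3 gives a bound polynomial in $n$ and $\log(1/\ell)$. By (5.1), the same is true for $\kappa\le\ell^{\,\delta}$ with $\delta>0$ fixed. But for $\ell=2^{-n}$ and a handicap as small as $\kappa=2^{-\sqrt n}$, (5.2) shows that $2^{\Omega(n^{1/8})}$ queries are necessary.

Three questions remain open. First, the constants in the exponents of (5.1) and (5.2) do not match. Second, the term $\log(n/\kappa)$ in (5.2) comes only from the factor $2^{-16k}$ in Lemma 4.4, and we do not know whether it can be removed. Third, our hard problems owe their difficulty to the nonlinear equations that determine the status of one constraint. Whether a power of $1/\mathcal L$ is also unavoidable for the running time on linear problems with a P-matrix is not decided by these arguments.
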